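# A SHORT CONVERGENCE PROOF FOR TODD'S COMBINED PHASE I–PHASE II PROJECTIVE ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Todd's variant of Anstreicher's projective algorithm for linear programming needs neither a feasible starting point nor an initial lower bound. We give a short, self-contained proof of its convergence theorem, under Todd's assumptions and with his step size. The estimates for the infeasibility and the objective gap, and the appearance of a finite lower bound unless infeasibility is detected, all follow from one inequality. No potential reduction has to be carried across changes in the bound. The constant .3 in the rate improves to 3/8.

**Keywords:** Linear programming, projective algorithm, infeasible start, convergence proof.

## 1. INTRODUCTION

We are concerned with the linear programming problem

$$
(P)\qquad \min\{c^Tx:\ Ax=0,\ \ d^Tx=1,\ \ \xi^Tx=0,\ \ x\ge 0\},
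$$

where $x\in\mathbb R^n$ and the all-ones vector $e$ violates only the constraint $\xi^Tx=0$. A standard-form problem takes this shape once a homogenizing variable and an artificial variable are added.

Anstreicher [2] adapted Karmarkar's algorithm [5] to (P), so that feasibility and optimality are sought together. Todd [8] obtained the lower bounds from a two-constraint relaxation and the directions from a minimum-norm problem. He also removed the restart that Anstreicher makes when the first bound is found. An earlier infeasible-start method is due to de Ghellinck and Vial [4], and Todd and Wang [9] compare these algorithms.

Our subject is Todd's convergence result [8, Theorem 3.1]. The only proof we know is the one outlined there, which refers to sections 4 and 6 of [2] for details. It shows that the potential functions $n\ln h^Tx-\sum_j\ln x_j$ decrease for $h=\xi$, $h=d$ and $h=c-zd$. The last of these changes with the bound $z$ and is undefined when the objective value is at most $z$. The iterations before and after the first finite bound are analyzed separately, and reductions obtained for different values of $z$ must then be combined.

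We instead multiply each iterate by a scalar, chosen so that the product of the components grows while the positive part of every relevant linear function does not. A better lower bound only shrinks the set of relevant functions, so bound updates need no analysis. The arithmetic–geometric mean inequality then gives a single estimate, (3.2) below, which holds throughout the run and whatever the sign of the gap.

The one-step estimate is also proved directly, from the optimality condition for the minimum-norm direction and two quadratic bounds on the logarithm. This replaces the circumscribed ball and the usual potential reduction lemma, of which Saxena [7] gives an elementary account for Karmarkar's original setting.

Several ingredients are borrowed. The product of the components and the use of the mean inequality go back to Karmarkar [5]. Letting that product grow while residuals are held in check is the viewpoint of de Ghellinck and Vial [4]. Measuring a step by an extreme component of the direction is in the spirit of Anstreicher [3] and McDiarmid [6], who obtain larger constants for Karmarkar's own algorithm with other step sizes. Our comparison direction is that of [8, Lemmas 2.2 and 2.3], and the interpolation in (2.6) appears in [8] for the iterations without a bound. The concluding compactness argument is that of [2, 8].

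Section 2 states the algorithm and proves two lemmas about a single iteration. Section 3 contains the theorem and its proof.

## 2. THE ALGORITHM

The assumptions are those of [8]:

- **(A1)** $Ae=0$ and $d^Te=\xi^Te=1$.
- **(A2)** If $Ax=0$ and $x\ge0$, then $d^Tx\ge0$.
- **(A3)** If $Ax=0$, $d^Tx=\xi^Tx=0$ and $0\ne x\ge0$, then $c^Tx>0$.

We take $n\ge3$; the trivial cases $n\le2$ are treated at the end of section 3.

The algorithm starts from $x^0=e$ and a lower bound $z^0$ on the value of (P), possibly $z^0=-\infty$. Iteration $k$ begins with such a bound $z^k$ and a point $x^k$ for which

$$
Ax^k=0,\qquad d^Tx^k=1,\qquad \xi^Tx^k\ge0,\qquad x^k>0. \tag{2.1}
$$

Put $v^k=c^Tx^k$ and $\Delta=\operatorname{diag}(x^k)$. Let $Q$ be the orthogonal projection onto the null space of $A\Delta$, so that $Qe=e$. The relaxed problem is

$$
(RP)\qquad \min\{c^T\Delta Qw:\ d^T\Delta Qw=1,\ \ \xi^T\Delta Qw=0,\ \ w\ge0\}.
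$$

If $x$ is feasible in (P), then $w=\Delta^{-1}x$ is feasible in (RP) with the same value. Thus an infeasible (RP) proves (P) infeasible, and the algorithm stops. Otherwise $z^{k+1}$, the larger of $z^k$ and the value of (RP), is again a lower bound.

The direction $g$ solves the following subproblem, which we write in terms of the target point $p=\Delta(e+g)$:

$$
(DFSP)\qquad \min\|g\|\quad\text{subject to}
$$

$$
A\Delta g=0,\qquad e^Tg=0, \tag{2.2}
$$

$$
\xi^Tp\le0\quad(\text{with equality if }\xi^Tx^k=0), \tag{2.3}
$$

$$
(c-v^kd)^Tp\le0\quad\text{if }v^k\ge z^{k+1}, \tag{2.4}
$$

$$
(c-z^{k+1}d)^Tp\le0\quad(\text{meaning }d^Tp\le0\text{ if }z^{k+1}=-\infty). \tag{2.5}
$$

Here (2.4) is Anstreicher's monotonicity constraint [1, 2]. Since $(c-zd)^Tp$ is affine in $z$, (2.4) and (2.5) together are equivalent to

$$
(c-zd)^Tp\le0\quad\text{for all real }z\text{ with }\ z^{k+1}\le z\le m:=\max\{v^k,z^{k+1}\}. \tag{2.6}
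$$

**Lemma 2.1.** If (RP) is feasible, then (DFSP) has a unique solution $g$, and

$$
\|g\|^2\le n\max_j g_j .
$$

**Proof:** Let $w$ be an optimal solution of (RP) or, if (RP) is unbounded, the direction of a feasible ray along which the objective decreases. In both cases $0\neq w\ge0$, $\xi^T\Delta Qw=0$, and $(c-zd)^T\Delta Qw\le0$ for all real $z\ge z^{k+1}$. Scale $w$ so that $e^Tw=n$. Then $g'=Qw-e$ satisfies (2.2), (2.3) and (2.6).

The feasible set of (DFSP) is therefore a nonempty polyhedron. Its unique point $g$ of least norm satisfies $g^T(g'-g)\ge0$. As $Qg=g$ and $e^Tg=0$,

$$
\|g\|^2\le g^Tg'=g^Tw\le n\max_jg_j. \qquad\blacksquare
$$

If $g=0$, then $p=x^k$, so (2.3) and (2.5) show that $z^{k+1}$ is finite and $x^k$ is optimal, and the algorithm stops. Otherwise it sets

$$
\hat x=e+\alpha g,\qquad x^{k+1}=\frac{\Delta\hat x}{d^T\Delta\hat x},
$$

with the step size of [8, (2.14)]:

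$$
\alpha=\min\left\{\frac{\xi^Tx^k}{\xi^Tx^k-\xi^Tp},\ \ \frac{\sqrt{n(n-1)}}{(2n-3)\|g\|}\right\}. \tag{2.7}
$$

The first term is present only when $\xi^Tx^k>0$, and it then lies in $(0,1]$ by (2.3). We call the step *full* if $\alpha$ equals the second term. Observe that

$$
\Delta\hat x=(1-\alpha)x^k+\alpha p. \tag{2.8}
$$

**Lemma 2.2.** We have $\hat x>0$. The quantity $n\alpha+\sum_j\ln\hat x_j$ is nonnegative, and it is at least $3/8$ if the step is full.

**Proof:** Put $u=\alpha g$, $s=\|u\|$ and $a=\max_ju_j$, so that $0<a\le s$. By (2.7), $s<1$, and $s>1/2$ for a full step. Since $e^Tu=0$, the Cauchy–Schwarz inequality gives $u_j^2\le(n-1)(s^2-u_j^2)$. Hence

$$
|u_j|\le s\sqrt{\frac{n-1}{n}}\le\frac{n-1}{2n-3}\le\frac23,
$$

and $\hat x>0$. We use the bounds

$$
\ln(1+t)\ge t-t^2/2\quad(t\ge0),\qquad \ln(1+t)\ge t-t^2\quad(t\ge-2/3).
$$

(The differences of the two sides vanish at $0$ and have derivatives $t^2/(1+t)$ and $t(1+2t)/(1+t)$. This leaves only the endpoint $t=-2/3$ to check, and $\ln3<10/9$.)

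Apply the first bound to one largest component of $u$ and the second to the others. Lemma 2.1 gives $n\alpha\ge s^2/a$, so

$$
n\alpha+\sum_j\ln\hat x_j\ \ge\ \frac{s^2}{a}+\frac{a^2}{2}-s^2\ \ge\ s-\frac{s^2}{2}.
$$

The last inequality holds because $s^2/a+a^2/2$ is decreasing in $a$ for $0<a\le s<1$. Finally, $s-s^2/2$ is nonnegative on $[0,1]$ and at least $3/8$ on $[1/2,1]$. $\blacksquare$

Applying (A2) to $\Delta\hat x-\varepsilon e$ for small $\varepsilon>0$ shows that $d^T\Delta\hat x>0$. Thus $x^{k+1}$ is defined, and it satisfies (2.1) by (2.2), (2.3), (2.7) and (2.8).

A step that is not full makes $\xi^Tx^{k+1}=0$. This equation is then preserved by (2.3), and all later steps are full. So the number $N_k$ of full steps taken in reaching $x^k$ satisfies

$$
N_k\ge k-1,\qquad\text{and}\qquad N_k=k\ \text{ if }\ \xi^Tx^k>0. \tag{2.9}
$$

## 3. CONVERGENCE RESULTS

Todd's theorem is the case $\gamma=.3$ of the following.

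**Theorem 3.1.** Assume (A1)–(A3), let the step size be given by (2.7), and let $0<\gamma\le3/8$.

a) If no subproblem (RP) is infeasible, there is a first iteration $K$ for which $z^{K+1}$ is finite.

b) The iterates and bounds generated by the algorithm have these properties.

(i) $Ax^k=0$, $d^Tx^k=1$ and $x^k\ge0$.

(ii) $\xi^Tx^k\le(e^Tx^k/n)\exp(-\gamma k/n)$.

(iii) If $k<K$, then $v^{k+1}\le v^k$ and, with $z=\min\{z^{K+1},v^K\}$,

$$
v^{k+1}-z\le(e^Tx^{k+1}/n)\exp(-\gamma k/n)\,(c^Te-z).
$$

(iv) Let $k\ge K$. If $v^k\le z^{k+1}$, then $v^{k+1}\le z^{k+1}\le z^{k+2}$. Otherwise $v^{k+1}\le v^k$ and

$$
v^{k+1}-z^{k+1}\le(e^Tx^{k+1}/n)\exp(-\gamma k/n)\,(c^Te-z^{K+1}).
$$

**Proof:** By (2.6) and (2.8), $(c-md)^T\Delta\hat x\le(1-\alpha)(v^k-m)$. The right side vanishes unless $v^k<z^{k+1}$. In that case $x^k$ cannot be feasible in (P), so $\xi^Tx^k>0$ and $\alpha\le1$, and the right side is nonpositive. Hence

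$$
v^{k+1}\le m=\max\{v^k,z^{k+1}\}. \tag{3.1}
$$

Let $H_k$ consist of $\xi$, the vectors $c-zd$ for all real $z\ge z^k$, and also $d$ if $z^k=-\infty$. Since the bounds never decrease, $H_0\supseteq H_1\supseteq\cdots$. Writing $t_+=\max\{t,0\}$, we claim that

$$
\boxed{\,h^Tx^k\le(e^Tx^k/n)\exp(-\gamma N_k/n)\,(h^Te)_+\quad\text{for all }h\in H_k.\,} \tag{3.2}
$$

To prove this, define $y^0=e$ and $y^{k+1}_j=\exp(\alpha)\,\hat x_j\,y^k_j$, with the $\alpha$ and $\hat x$ of iteration $k$. Then $y^k$ is a positive multiple of $x^k$. Lemma 2.2 and the arithmetic–geometric mean inequality give

$$
e^Ty^k/n\ \ge\ \Big(\prod_jy^k_j\Big)^{1/n}\ \ge\ \exp(\gamma N_k/n). \tag{3.3}
$$

Now let $h\in H_{k+1}$. If $h=c-zd$ with $z\ge m$, then $h^Ty^{k+1}\le0$ by (3.1). Every other $h\in H_{k+1}$ satisfies $h^Tp\le0\le h^Tx^k$, by (2.1), (2.3), (2.5) and (2.6); note that $z^{k+1}\le z<m$ forces $m=v^k$. For such $h$, (2.8) gives

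$$
h^Ty^{k+1}\le\exp(\alpha)(1-\alpha)\,h^Ty^k\le h^Ty^k.
$$

In both cases $(h^Ty^{k+1})_+\le(h^Ty^k)_+$. Because the sets are nested, $h^Ty^k\le(h^Te)_+$ for all $h\in H_k$. Together with (3.3) and the identity $h^Tx^k/e^Tx^k=h^Ty^k/e^Ty^k$, this proves (3.2).

It remains to choose $h$.

For (a), suppose that every (RP) is feasible and no bound is finite. Then the algorithm never stops, and $\xi$, $d$ and $c$ belong to every $H_k$. Let $x$ be a limit point of $nx^k/e^Tx^k$, so that $Ax=0$ and $0\ne x\ge0$. By (2.1), (2.9) and (3.2), $\xi^Tx=d^Tx=0$ and $c^Tx\le0$, contrary to (A3).

In (b), part (i) is contained in (2.1). Part (ii) is trivial if $\xi^Tx^k=0$, and otherwise it is (3.2) with $h=\xi$ and $N_k=k$. The assertions of (iii) and (iv) other than the two displayed estimates follow from (3.1) and the monotonicity of the bounds.

In (iii) we have $z\le v^K\le v^0=c^Te$, and $h=c-zd$ lies in $H_{k+1}$ because $z^{k+1}=-\infty$. The estimate follows from (3.2) at index $k+1$, since $N_{k+1}\ge k$.

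In (iv), suppose $v^k>z^{k+1}$ and take $h=c-z^{k+1}d\in H_{k+1}\subseteq H_k$. Since $h^Tx^k>0$, (3.2) forces $h^Te>0$. Thus $(h^Te)_+=c^Te-z^{k+1}\le c^Te-z^{K+1}$, and the estimate again follows from (3.2) at index $k+1$. $\blacksquare$

Todd also shows that the factors $e^Tx^k/n$ stay bounded when (P) is feasible, and this too can be read from (3.2). If $z$ is the value of a feasible point, then $\xi$ and $c-zd$ lie in every $H_k$. If $e^Tx^k\to\infty$ along a subsequence, a limit point $x$ of $nx^k/e^Tx^k$ along it has $d^Tx=0$. Then (3.2) gives $\xi^Tx=0$ and $c^Tx\le0$, contradicting (A3).

Finally, let $n\le2$. If the null space of $A$ is spanned by $e$, then $Qd=Q\xi$ at iteration $0$, so (RP) is infeasible at once. Otherwise $n=2$, $A=0$, and the first (RP) is (P) itself. If it is feasible, its feasible point $x^*$ is unique and $z^1=c^Tx^*$. One then has $g=2x^*/e^Tx^*-e$ and $\alpha=1$, so $x^1=x^*$. The problem is solved in one step, and the assertions of the theorem are immediate.
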